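\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{A sharp threshold for the strong convergence of the variable metric ADMM algorithm on linear-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

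\begin{document}
\maketitle

\noindent\textbf{Abstract.} The proximal ADMM algorithm with decreasing variable metrics of Banert, Bo\c t and Csetnek converges weakly in Hilbert spaces. We ask whether it converges in norm on linear-quadratic problems, as the standard splitting methods with a fixed metric do. We show that its ergodic sequences always converge in norm, and that its iterates do so if the metrics approach their limits in operator norm at the rate $O(\log k/\sqrt k)$. The power of the logarithm is optimal. For every $p>1$ we construct metrics which decrease to the identity at the rate $O((\log k)^p/\sqrt k)$ and for which the algorithm converges only weakly on the equation $Ax=0$, where $A$ is the forward difference operator.

\section{Introduction}

Let $\cH$ and $\cG$ be real Hilbert spaces. We are concerned with the alternating direction method of multipliers (ADMM) for the problem
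\begin{equation}\label{prim}
\inf_{x\in\cH}\{f(x)+h(x)+g(Ax)\}.
\end{equation}
Here $f$ and $g$ are proper, convex and lower semicontinuous, $h$ is convex and has an $L$-Lipschitz gradient, and $A:\cH\to\cG$ is linear and bounded. The saddle points of the Lagrangian $l(x,z,y)=f(x)+h(x)+g(z)+\langle y,Ax-z\rangle$ are the solutions of
$$z=Ax,\qquad -A^*y-\nabla h(x)\in\partial f(x),\qquad y\in\partial g(z).$$
By a \emph{metric} we mean a bounded, self-adjoint, positive semidefinite operator $M$. We write $\|x\|_M^2=\langle x,Mx\rangle$ and use $\succcurlyeq$ for the Loewner order. Banert, Bo\c t and Csetnek \cite{bbc} introduced the following scheme.

\begin{algorithm}\label{alg}
Given $c>0$, metrics $M_1^k$ on $\cH$ and $M_2^k$ on $\cG$, and a starting point $(x^0,z^0,y^0)$, set for $k\ge0$
\begin{align*}
x^{k+1}&=\argmin_{x\in\cH}\Big\{f(x)+\langle x,\nabla h(x^k)\rangle+\frac c2\|Ax-z^k+c^{-1}y^k\|^2+\frac12\|x-x^k\|^2_{M_1^k}\Big\},\\
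z^{k+1}&=\argmin_{z\in\cG}\Big\{g(z)+\frac c2\|Ax^{k+1}-z+c^{-1}y^k\|^2+\frac12\|z-z^k\|^2_{M_2^k}\Big\},\\
y^{k+1}&=y^k+c(Ax^{k+1}-z^{k+1}).
\end{align*}
\end{algorithm}

Throughout the paper we assume that, for some $\alpha>0$ and all $k\ge0$,
\begin{equation}\label{H}
M_1^k\succcurlyeq M_1^{k+1}\succcurlyeq\tfrac L2\id,\qquad M_2^k\succcurlyeq M_2^{k+1},\qquad M_1^k-\tfrac L2\id+A^*A\succcurlyeq\alpha\id. \tag{H}
\end{equation}
It is proved in \cite[Section 3.2]{bbc} that the iterates then converge weakly to a saddle point, if one exists and if one of the following holds for all $k$: (I) $M_1^k-\frac L2\id\succcurlyeq\alpha_1\id$ with a fixed $\alpha_1>0$; (II) $M_2^k\succcurlyeq\alpha_2\id$ with a fixed $\alpha_2>0$; (III) $2M_2^{k+1}\succcurlyeq M_2^k$. Related weak convergence theorems for variable metrics can be found in \cite{cv,lmn}.

For general convex data one cannot expect convergence in norm, as the examples of G\"uler \cite{guler}, Hundal \cite{hundal} and B\`ui and Combettes \cite{bc} show. These examples are nonlinear, and necessarily so. By a theorem of Baillon, Bruck and Reich \cite{bbr}, the orbits of a linear, nonexpansive and asymptotically regular operator converge in norm. From this, Bauschke, Moursi, Singh and Wang \cite[Theorem 4.2]{bmsw} derived the strong convergence of the proximal point method with a fixed semidefinite preconditioner for linear relations, which includes the Douglas--Rachford and Chambolle--Pock methods (see also \cite{abcl}). It is natural to ask whether this survives when the metrics decrease, that is, whether Algorithm \ref{alg} converges in norm in the following setting.

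\begin{problem}\label{lq}
Solve \eqref{prim} when $l$ has a saddle point and the graphs of $\partial f$, $\partial g$ and $\nabla h$ are affine subspaces. For example, $h$ may be a continuous convex quadratic function, and $f$ and $g$ may be sums of such a function and the indicator function of a closed affine subspace.
\end{problem}

Products of linear contractions can fail to converge in norm, for instance when one keeps switching between three orthogonal projections \cite{kp}. There is, however, reason to think that monotonicity prevents this. Ando, Miyamoto and Ozawa \cite{amo} proved Paszkiewicz's conjecture that $T_k\cdots T_1x$ converges in norm for every $x$ whenever $\id\succcurlyeq T_1\succcurlyeq T_2\succcurlyeq\dots\succcurlyeq0$.

For Algorithm \ref{alg} monotonicity turns out not to be enough, even if the metrics converge in operator norm. By \eqref{H}, the metrics have limits $M_1^\infty$ and $M_2^\infty$ in the strong operator topology. We set
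$$\eps_k:=\max\{\|M_1^k-M_1^\infty\|,\ \|M_2^k-M_2^\infty\|\}.$$
Our results on Problem \ref{lq} are the following:

\smallskip
$\bullet$ the ergodic sequences converge in norm to a saddle point, with no condition on $\eps_k$ (Theorem \ref{ergodic});

$\bullet$ the iterates converge in norm if $\eps_k=O(\log k/\sqrt k)$ (Theorem \ref{strong});

$\bullet$ for every $p>1$ there is an instance with $\eps_k=O((\log k)^p/\sqrt k)$ which satisfies (I), (II) and (III) and whose iterates do not converge in norm (Theorem \ref{counter}).

\smallskip
\noindent Thus \emph{the rate $\eps_k=O((\log k)^p/\sqrt k)$ guarantees strong convergence on linear-quadratic problems if and only if $p\le1$.} For comparison, the usual way to transfer a fixed metric result is to treat the change of metric as a summable error. Combined with the square summability of the steps, this covers the case $\sum_k\eps_k^2<\infty$, which corresponds to $p<-1/2$.

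\section{Strong convergence results for linear-quadratic problems}\label{sec2}

In this section we work with Problem \ref{lq} and write $w^k=(x^k,z^k,y^k)\in\cK:=\cH\times\cG\times\cG$. Both theorems rest on the fact that weighted sums of the iterates satisfy a perturbed form of the iteration.

Let $(x^*,z^*,y^*)$ be a saddle point. Replacing $f$, $h$ and $g$ by
$$f(x^*+\cdot)+\langle A^*y^*+\nabla h(x^*),\cdot\rangle,\qquad h(x^*+\cdot)-\langle\nabla h(x^*),\cdot\rangle,\qquad g(z^*+\cdot)-\langle y^*,\cdot\rangle$$
only translates the iterates and the saddle points. We may therefore assume that the graphs of $\partial f$, $\partial g$ and $\nabla h$ are linear subspaces.

For $w=(x,z,y)\in\cK$ and $\xi=(\xi_1,\xi_2,0)\in\cK_0:=\cH\times\cG\times\{0\}$ consider the system
\begin{equation}\label{system}
\begin{aligned}
&\xi_1+M_1^\infty(x-x^+)-\nabla h(x)+cA^*(z-Ax^+)-A^*y\in\partial f(x^+),\\
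&\xi_2+M_2^\infty(z-z^+)+y^+\in\partial g(z^+),\qquad y^+=y+c(Ax^+-z^+).
\end{aligned}
\end{equation}
The operators $\partial f+M_1^\infty+cA^*A$ and $\partial g+M_2^\infty+c\id$ are maximally and strongly monotone and have linear graphs, so their inverses are bounded linear operators. Hence \eqref{system} has a unique solution $w^+=Rw+C\xi$, where $R:\cK\to\cK$ and $C:\cK_0\to\cK$ are linear and bounded. The set $\Fix R$ of fixed points of $R$ is the set of saddle points. For $0\le k\le\infty$ let
$$W_k:=\diag(M_1^k,\ M_2^k+c\id,\ c^{-1}\id),\qquad E_k:=W_k-W_\infty,$$
and for finite $k\ge1$ let $N_k:=E_{k-1}-E_k\succcurlyeq0$. Then $\|E_k\|=\eps_k$, and the optimality conditions of Algorithm \ref{alg} read
\begin{equation}\label{rec}
w^{k+1}=Rw^k+CE_k(w^k-w^{k+1}).
\end{equation}
In particular, $w^k$ depends linearly on $w^0$. The letter $K$ denotes constants which may change from line to line. In the next three lemmas they depend only on the problem, on $c$, $\alpha$ and $W_\infty$, and on an upper bound for $\eps_0$.

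The first lemma is the Fej\'er-type inequality of \cite[Section 3.2]{bbc} with a perturbation added.

\begin{lemma}\label{step}
Let $0\le k\le\infty$, $\xi\in\cK_0$ and $w^+=Rw+C(E_k(w-w^+)+\xi)$. Then
\begin{gather}
\|w^+\|_{W_k}^2+\|x-x^+\|^2_{M_1^k-\frac L2\id}+\|z-z^+\|^2_{M_2^k}+c\|z-Ax^+\|^2\le\|w\|^2_{W_k}+2\langle\xi,w^+\rangle,\label{fejer}\\
\|w^+\|\le K(\|w\|_{W_\infty}+\|w^+\|_{W_\infty}).\label{control}
\end{gather}
\end{lemma}

\begin{proof}
The point $w^+$ solves \eqref{system} with $M_i^k$ in place of $M_i^\infty$. We pair the inclusions with $x^+$ and $z^+$, use monotonicity together with $0\in\partial f(0)$ and $0\in\partial g(0)$, and substitute $Ax^+=z^++c^{-1}(y^+-y)$. This gives
$$0\le\langle\xi,w^+\rangle+\langle W_k(w-w^+),w^+\rangle+\langle z-z^+,y^+-y\rangle-\langle\nabla h(x),x^+\rangle.$$
Since $\nabla h$ is a metric of norm at most $L$, polarization yields $\langle\nabla h(x),x^+\rangle\ge-\frac L4\|x-x^+\|^2$. Now \eqref{fejer} follows from the identities
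\begin{align*}
2\langle W_k(w-w^+),w^+\rangle&=\|w\|_{W_k}^2-\|w^+\|_{W_k}^2-\|w-w^+\|_{W_k}^2,\\
c\|z-Ax^+\|^2&=c\|z-z^+\|^2+c^{-1}\|y^+-y\|^2-2\langle z-z^+,y^+-y\rangle.
\end{align*}
Inequality \eqref{control} follows from $\alpha\|x^+\|^2\le\|x^+\|^2_{M_1^\infty}+\|z^++c^{-1}(y^+-y)\|^2$.
\end{proof}

\begin{lemma}\label{basic}
The sequence $(\|w^k\|_{W_k})_{k\ge0}$ is nonincreasing, and
$$\sup_{k\ge0}\|w^k\|\le K\|w^0\|,\qquad\sum_{k\ge1}\|w^k\|^2_{N_k}\le\|w^0\|^2_{W_0},\qquad\sum_{k\ge0}\|w^{k+1}-w^k\|^2<\infty.$$
\end{lemma}

\begin{proof}
Since $W_k=W_{k+1}+N_{k+1}$, all claims but the last follow from Lemma \ref{step} with $\xi=0$. The same lemma shows that $\|x^k-x^{k+1}\|_{M_1^k-\frac L2\id}$, $\|z^k-z^{k+1}\|_{M_2^k}$ and $\|z^k-Ax^{k+1}\|$ are square summable. We have
$$y^{k+1}+M_2^k(z^k-z^{k+1})\in\partial g(z^{k+1}),\qquad y^{k+1}-y^k=c(Ax^{k+1}-z^k)-c(z^{k+1}-z^k).$$
The monotonicity of $\partial g$, applied at $z^k$ and $z^{k+1}$, therefore gives for $k\ge1$
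$$c\|z^{k+1}-z^k\|\le c\|Ax^{k+1}-z^k\|+\|M_2^0\|^{1/2}\|z^k-z^{k-1}\|_{M_2^{k-1}}.$$
So the increments of $(z^k)$ are square summable, and hence so are those of $(y^k)$ and $(Ax^k)$. By \eqref{H}, the same holds for $(x^k)$.
\end{proof}

\begin{lemma}\label{stab}
Let $\xi^k\in\cK_0$ and $q^k,d^k\in\cK$ satisfy
\begin{equation}\label{forced}
q^{k+1}=Rq^k+C\big(E_k(q^k-q^{k+1})+\xi^k\big)+d^k
\end{equation}
for $0\le k<n$, and set
\begin{gather*}
Q:=\Big(\max_{0\le k\le n}\|q^k\|^2+\sum_{k=1}^n\|q^k\|^2_{N_k}\Big)^{1/2},\\
P:=\|q^0\|+\sum_{k<n}\|d^k\|+\max_{k<n}\|\xi^k\|,\qquad S:=\max_{0\le m\le n}\sum_{k<m}\langle\xi^k,q^{k+1}\rangle.
\end{gather*}
Then $Q^2\le K_0(P^2+S)$, with a constant $K_0$ that does not depend on $n$.
\end{lemma}

\begin{proof}
Lemma \ref{step} with $w=q^k$, $w^+=q^{k+1}-d^k$ and $\xi=\xi^k-E_kd^k$ gives
\begin{align*}
\|q^{k+1}\|^2_{W_{k+1}}+\|q^{k+1}\|^2_{N_{k+1}}&\le\|q^k\|^2_{W_k}+2\langle\xi^k,q^{k+1}\rangle+K\|d^k\|(P+Q),\\
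\|q^{k+1}\|&\le K(\|q^k\|_{W_k}+\|q^{k+1}\|_{W_{k+1}}+P).
\end{align*}
Summing the first inequality and then using the second, we get $Q^2\le K(P^2+PQ+S)$. The term $PQ$ is absorbed by Young's inequality.
\end{proof}

\subsection{Strong convergence of the ergodic sequences}

For every finite family $(\chi^i)$ in $\cK$, the Cauchy--Schwarz inequality and $\sum_iN_i\preccurlyeq\eps_0\id$ give
\begin{equation}\label{cs}
\Big\|\sum_iN_i\chi^i\Big\|^2\le\eps_0\sum_i\|\chi^i\|^2_{N_i}.
\end{equation}
By Lemma \ref{basic}, the series $\rho^k:=\sum_{i>k}N_iw^i$ therefore converges in norm, and $\rho^k\to0$. We define a linear operator $J$ on the space of starting points by
$$Jw^0:=w^0+C(E_0w^0-\rho^0).$$
It satisfies
\begin{equation}\label{J}
\|J-\id\|\le\|C\|\big(\eps_0+\sqrt{\eps_0\|W_0\|}\big).
\end{equation}
If $w^0\in\Fix R$, then the iterates are constant and $\rho^0=E_0w^0$, so $Jw^0=w^0$.

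\begin{lemma}\label{filter}
Let $0<\theta\le1$ and $v\in\cK$. Set $q^0:=w^0-v$ and $q^k:=\theta q^{k-1}+w^k$ for $k\ge1$. Then \eqref{forced} holds for all $k\ge0$ with
\begin{align*}
\xi^k&=\theta^k\rho^0+\sum_{i=1}^k\theta^{k-i}N_i\big((1-\theta)q^i-w^i\big),\\
d^k&=\theta^k\big(Jw^0-(\id-R)v-(1-\theta)(\id+CE_0)q^0\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $r^k:=q^{k+1}-Rq^k-CE_k(q^k-q^{k+1})$. By \eqref{rec},
$$r^0=(\id-R)q^0-(1-\theta)(\id+CE_0)q^0+(R+CE_0)w^0=C\rho^0+d^0.$$
For $k\ge1$, again by \eqref{rec},
$$r^k-\theta r^{k-1}=\theta CN_k(q^{k-1}-q^k)=CN_k\big((1-\theta)q^k-w^k\big).$$
Induction gives $r^k=C\xi^k+d^k$.
\end{proof}

Lemma \ref{step} with $k=\infty$ shows that the powers of $R$ are uniformly bounded. For such operators on a reflexive space, the mean ergodic theorem \cite{lorch} provides the direct sum decomposition
\begin{equation}\label{decomp}
\cK=\Fix R\oplus\overline{\ran}(\id-R).
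\end{equation}

\begin{theorem}\label{ergodic}
Let Algorithm \ref{alg} be applied to Problem \ref{lq}, with metrics satisfying \eqref{H}. Then $\frac1n\sum_{k=1}^n(x^k,z^k,y^k)$ converges in norm to a saddle point of $l$.
\end{theorem}

\begin{proof}
Let $\bar w$ be the component of $Jw^0$ in $\Fix R$. After replacing $w^k$ by $w^k-\bar w$, we have $Jw^0\in\overline{\ran}(\id-R)$ and must show that the averages tend to $0$. Apply Lemma \ref{filter} with $\theta=1$ and any $v$. Then $\xi^k=\rho^k$ and $d^k=d:=Jw^0-(\id-R)v$. In Lemma \ref{stab} we have $P=n\|d\|+O(1)$ and $S\le Q\sum_{k<n}\|\rho^k\|$. Since $\rho^k\to0$, it follows that
$$\Big\|q^0+\sum_{k=1}^nw^k\Big\|\le Q\le\sqrt{K_0}\,n\|d\|+o(n).$$
The choice of $v$ makes $\|d\|$ as small as we like.
\end{proof}

\subsection{Strong convergence of the iterates}

We now use Lemma \ref{filter} with $\theta<1$ to show that the iterates have small averages over much shorter windows. If they stayed away from zero, they would have to move quickly, and this will contradict Lemma \ref{basic}.

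\begin{theorem}\label{strong}
Let Algorithm \ref{alg} be applied to Problem \ref{lq}, with metrics satisfying \eqref{H} and $\eps_k=O(\log k/\sqrt k)$. Then $(x^k,z^k,y^k)_{k\ge0}$ converges in norm to a saddle point of $l$.
\end{theorem}

\begin{proof}
By Theorem \ref{ergodic}, it is enough to prove that the iterates converge in norm.

\emph{Reduction to a dense set of starting points.} Fix $\eps\in(0,1]$ with $K_0\sqrt{2\eps}\le1/4$. Discarding finitely many iterations does not affect $R$, $C$ or $K_0$. By \eqref{J} we may thus assume that $\eps_0\le\eps$ and that $J$ is invertible. By Lemma \ref{basic}, the starting points whose iterates converge in norm form a closed subspace. This subspace contains $\Fix R=J^{-1}(\Fix R)$. In view of \eqref{decomp}, it suffices to show that $w^k\to0$ when $Jw^0=(\id-R)v$ for some $v\in\cK$.

By the assumption on $\eps_k$, there is $\Gamma\ge1$ such that the numbers $\lambda_r:=\Gamma r2^{r/2}$ satisfy
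\begin{equation}\label{lambda}
4\sum_{i<2^r}\eps_i\le\eps\lambda_r\qquad\forall r\ge1.
\end{equation}
Let $I_1:=\{1,2\}$ and $I_r:=\{2^{r-1}+1,\dots,2^r\}$ for $r\ge2$, and define nonnegative numbers by
$$\delta_r^2:=\sum_{i\in I_r}\|w^i\|^2_{N_i},\qquad b_r^2:=\sum_{i\in I_r}\|w^{i+1}-w^i\|^2,\qquad a_j:=\sum_{r=1}^j2^{(r-j)/4}\delta_r+\eps_{2^j}^{1/2}+2^{-j/2}.$$
The sequences $(\delta_r)$ and $(b_r)$ are square summable by Lemma \ref{basic}. So is $(a_j)$, by Young's convolution inequality. From now on $K$ may depend on $w^0$, $v$ and $\Gamma$, but not on $j$.

\emph{An estimate for the weighted sums.} Fix $j\ge2$ and put $n=2^j$, $\lambda=\lambda_j$ and $\theta=1-1/\lambda$. Let $q^k,\xi^k,d^k$ be as in Lemma \ref{filter} and $Q,P,S$ as in Lemma \ref{stab}. We claim that, for large $j$,
\begin{equation}\label{Q}
Q\le K\lambda a_j.
\end{equation}
We have $\sum_k\|d^k\|\le\|(\id+CE_0)q^0\|$, while \eqref{cs} gives $\|\xi^k\|\le K(1+Q/\lambda)$ for $k<n$. Hence $P\le K(1+Q/\lambda)$.

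Let $m\le n$ attain the maximum defining $S$. Set $\phi^i:=\sum_{k=i}^{m-1}\theta^{k-i}q^{k+1}$ for $i\ge0$, so that $\phi^i=0$ for $i\ge m$. Then $\|\phi^i\|\le\lambda Q$. Since $\phi^i=q^{i+1}+\theta\phi^{i+1}$ for $i<m$, we also have $\|\phi^{i+1}-\phi^i\|\le2Q$. Changing the order of summation and using the definition of $\rho^0$, we find
\begin{equation}\label{S}
S=\frac1\lambda\sum_{i=1}^n\langle N_iq^i,\phi^i\rangle-\sum_{i\ge1}\langle N_iw^i,\phi^i-\phi^0\rangle.
\end{equation}
For any sequence $(\chi^i)$ and any $t\ge1$, summation by parts gives
$$\sum_{i=1}^t\|\chi^i\|^2_{N_i}+\|\chi^t\|^2_{E_t}=\|\chi^0\|^2_{E_0}+\sum_{i=0}^{t-1}\langle E_i(\chi^{i+1}-\chi^i),\chi^{i+1}+\chi^i\rangle.$$
We apply this to $\chi^i=\phi^i$ and to $\chi^i=\phi^i-\phi^0$. By \eqref{lambda}, for $1\le r\le j$,
$$\sum_{i=1}^n\|\phi^i\|^2_{N_i}\le2\eps\lambda^2Q^2,\qquad\sum_{i\in I_r}\|\phi^i-\phi^0\|^2_{N_i}\le2\eps\lambda_r\lambda Q^2\le2\cdot2^{(r-j)/2}\lambda^2Q^2.$$
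Moreover, $\sum_{i>n}\|\phi^i-\phi^0\|^2_{N_i}=\|\phi^0\|^2_{E_n}\le\eps_n\lambda^2Q^2$. We now use the Cauchy--Schwarz inequality in \eqref{S}, splitting the second sum into the blocks $I_1,\dots,I_j$ and $\{i>n\}$. This yields $S\le\sqrt{2\eps}\,Q^2+K\lambda a_jQ$. By Lemma \ref{stab},
$$Q^2\le K(1+Q/\lambda)^2+\tfrac14Q^2+K\lambda a_jQ.$$
Since $\lambda_j\to\infty$ and $\lambda_ja_j\ge1$, this proves \eqref{Q}.

\emph{Conclusion.} We have $w^k=q^k-q^{k-1}+q^{k-1}/\lambda$. Pairing with $w^k$ and summing by parts gives
$$\sum_{k\in I_j}\|w^k\|^2\le Q\Big(K+\sum_{k\in I_j}\|w^{k+1}-w^k\|+\frac{Kn}\lambda\Big)\le K\lambda a_j\Big(1+\sqrt n\,b_j+\frac n\lambda\Big).$$
As $I_j$ has $n/2$ elements and $\lambda=\Gamma j\sqrt n$, we obtain
$$\min_{k\in I_j}\|w^k\|^2\le K(a_j+ja_jb_j).$$
Now $a_j\to0$, and $\sum_ja_jb_j<\infty$ forces $\liminf_jja_jb_j=0$. Therefore $\liminf_k\|w^k\|=0$. By Lemma \ref{basic}, $\|w^k\|_{W_k}\to0$, and \eqref{control} gives $w^k\to0$.
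\end{proof}

\section{A linear equation on which the iterates converge only weakly}\label{sec3}

In this section we show that the power of the logarithm in Theorem \ref{strong} cannot be raised. We take
\begin{equation}\label{data}
\cH=\cG=\ell^2(\mathbb Z;\R^2),\qquad(Ax)_n=x_{n+1}-x_n,\qquad f=h=0,\qquad g=\text{indicator of }\{0\},
\end{equation}
with $L=0$. This is an instance of Problem \ref{lq}. Its only saddle point is the origin, since $A$ and $A^*$ are injective. For $c=1$, $M_1^k=M^k$, $M_2^k=\id$ and $z^0=0$, Algorithm \ref{alg} has $z^k=0$ and reduces to
\begin{equation}\label{wave}
M^k(x^{k+1}-x^k)+A^*y^{k+1}=0,\qquad y^{k+1}-y^k=Ax^{k+1}.
\end{equation}

This is the implicit Euler scheme for a wave equation with mass operator $M^k$. When $M^k=\id$, a wave of small frequency $\nu$ loses a fraction of order $\nu^2$ of its energy in each step. We will decrease the mass so that the frequency of a wave is lowered again and again, at a summable cost in energy. The first lemma shows that an approximate solution is sufficient.

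\begin{lemma}\label{shadow}
Let $M^k\succcurlyeq M^{k+1}\succcurlyeq\id$. Given a sequence $(\tilde x^k,\tilde y^k)$, set
$$\Delta^k:=\tilde y^{k+1}-\tilde y^k,\qquad\xi^k:=M^k(\tilde x^{k+1}-\tilde x^k)+A^*\tilde y^k,\qquad\zeta^k:=\Delta^k-A\tilde x^{k+1},$$
and suppose that $\sum_k(\|\xi^k\|+\|\zeta^k\|+\|\Delta^k\|^2)<\infty$. Let $\eps>0$. If $k_0$ is large enough, then the solution $(x^k,y^k)_{k\ge k_0}$ of \eqref{wave} which starts at $(\tilde x^{k_0},\tilde y^{k_0})$ stays within distance $\eps$ of $(\tilde x^k,\tilde y^k)$.
\end{lemma}

\begin{proof}
The differences $X^k=\tilde x^k-x^k$ and $Y^k=\tilde y^k-y^k$ satisfy
$$M^k(X^{k+1}-X^k)+A^*Y^{k+1}=\xi^k+A^*\Delta^k,\qquad Y^{k+1}-Y^k-AX^{k+1}=\zeta^k.$$
Let $e_k:=(\|X^k\|^2_{M^k}+\|Y^k\|^2)^{1/2}$. Pairing the equations with $X^{k+1}$ and $Y^{k+1}$ and adding, we get
\begin{align*}
e_{k+1}^2-e_k^2&\le2(\|\xi^k\|+\|\zeta^k\|)e_{k+1}+2\langle\Delta^k,Y^{k+1}-Y^k-\zeta^k\rangle-\|Y^{k+1}-Y^k\|^2\\
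&\le2(\|\xi^k\|+\|\zeta^k\|)e_{k+1}+2\|\Delta^k\|^2+\|\zeta^k\|^2.
\end{align*}
Since $e_{k_0}=0$, summation gives
$$\sup_{k\ge k_0}e_k\le2\sum_{k\ge k_0}(\|\xi^k\|+\|\zeta^k\|)+\Big(\sum_{k\ge k_0}(2\|\Delta^k\|^2+\|\zeta^k\|^2)\Big)^{1/2},$$
and the right-hand side tends to $0$ as $k_0\to\infty$.
\end{proof}

\subsection{Lowering the frequency of a wave}

We work with Fourier transforms, taken with the kernel $e^{-i\omega t}$, and write $s=i\omega$. Let $\cF_d$ be the real Hilbert space of all $u\in L^2(\R,\frac{d\omega}{2\pi};\mathbb C^d)$ with $u(-\omega)=\overline{u(\omega)}$. We write $|u|$ and $u^*$ for the pointwise Euclidean norm and the pointwise conjugate transpose. Fourier series identify $\cH$ with the elements of $\cF_2$ supported in $[-\pi,\pi]$, and $A$ becomes multiplication by $e^s-1$.

For $r\in\R$, let $P_r$ be the orthogonal projection of $\cF_1$ onto the transforms of functions supported in $[r,\infty)$. Then
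\begin{equation}\label{Pr}
P_r=e^{-sr}P_0e^{sr},\qquad P_r\succcurlyeq P_{r'}\quad\text{for }r\le r'.
\end{equation}
These projections will supply the decreasing metrics.

Fix $\eta\in(0,\frac12]$ and put $\beta:=2-\eta$. From now on constants depend only on $\eta$. Using principal powers, define for $\lambda>0$
$$\gamma_\lambda:=\frac1{s+\lambda s^{1-\beta}},\qquad\varrho:=(2\re s^{1-\beta})^{1/2}=\big(2\sin(\tfrac{\eta\pi}2)|\omega|^{1-\beta}\big)^{1/2},\qquad\varphi_\lambda:=\sqrt\lambda\,\varrho\,\gamma_\lambda.$$
Since $\beta<2$, we have $|s^\beta+\lambda|\ge\cos(\beta\pi/4)(|s|^\beta+\lambda)$ on the whole half-plane $\re s\ge0$. It follows that $|s\gamma_\lambda|\le K$ and
\begin{equation}\label{phi}
|\varphi_\lambda|^2=\gamma_\lambda+\overline{\gamma_\lambda}\le\frac{K\lambda|\omega|^{\beta-1}}{(|\omega|^\beta+\lambda)^2}\le K\min\big\{\lambda^{-1}|\omega|^{\beta-1},\ \lambda|\omega|^{-\beta-1},\ |\omega|^{-1},\ \lambda^{-1/\beta}\big\}.
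\end{equation}
It also follows that $s\gamma_\lambda-1=-\lambda/(s^\beta+\lambda)$ lies in the Hardy space $H^2$ of the right half-plane. By the Paley--Wiener theorem, it is the transform of a function supported in $[0,\infty)$. Thus
\begin{equation}\label{PW}
P_0(s\gamma_\lambda-1)=s\gamma_\lambda-1,\qquad P_0\big(\overline{s\gamma_\lambda-1}\big)=0.
\end{equation}
Finally, for every $\nu>0$,
\begin{equation}\label{scale}
\nu^{-1/2}\varphi_\lambda(\omega/\nu)=\varphi_{\nu^\beta\lambda}(\omega).
\end{equation}
In particular, all $\varphi_\lambda$ have the same positive norm in $\cF_1$.

The next lemma deforms the profile $\varphi_1$ into the profile $\varphi_{1/2}$ of lower frequency. It has a mechanical origin. Suppose that a mass is tied by a spring to a much heavier one, which is almost at rest and is tied to a wall by a second spring. Removing the heavy mass costs little energy, but it puts the springs in series and so lowers the frequency. We use springs with fractional damping (cf.\ \cite{mainardi}). The idea of describing a damped system by the wave it emits comes from the translation representation of Lax and Phillips \cite{lp}.

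\begin{lemma}\label{gadget}
Let $\mu\ge1$ and $v\in\R^2$ with $0<|v|\le1$. There exist $v'\in\R^2$ with $|v'|^2=|v|^2/(1+\mu^{-2})$ and functions $u_\tau,\psi_\tau\in\cF_2$, depending smoothly on $\tau\ge0$, such that
\begin{itemize}
\item[(i)] $u_0=\varphi_1v$ and $\|u_\tau-\varphi_{1/2}v'\|\le K\mu e^{-\tau/2}$;
\item[(ii)] $\partial_\tau u_\tau=\psi_\tau P_0(s\psi_\tau^*u_\tau)$;
\item[(iii)] $|u_\tau|^2\le K\min\{1,|\omega|^{-\beta-1}\}$ and $\|\partial_\tau^\ell u_\tau\|\le K$ for $0\le\ell\le4$;
\item[(iv)] $|\psi_\tau|^2\le K\min\{\mu^{2/\beta},|\omega|^{-1}\}$ and $|\partial_\tau\psi_\tau|\le K|\psi_\tau|$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to carry out the construction for $v=(1,-1/\mu)^T$. The stated case then follows by applying one rotation to $u,\psi,v,v'$ and multiplying $u,v,v'$ by a factor in $(0,1]$. Define
$$S:=\begin{pmatrix}2&\mu\\ \mu&1+\mu^2\end{pmatrix}^{-1},\qquad D:=\begin{pmatrix}1&0\\0&e^{-\tau}\end{pmatrix},\qquad m:=\begin{pmatrix}0\\e^{-\tau/2}\end{pmatrix},\qquad G:=(sD+s^{1-\beta}S)^{-1}.$$
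The eigenvalues of $S$ are $1$ and $1/(2+\mu^2)$, and $Sv=v$. For $\omega\ne0$ the matrix $G$ exists, also at $\tau=\infty$, because $sD+s^{1-\beta}S$ has the positive definite Hermitian part $\frac12\varrho^2S$. Set
$$u:=\varrho S^{1/2}GDv,\qquad\psi:=\varrho S^{1/2}Gm,\qquad F:=m^T(sGDv-v),\qquad\chi:=s\,m^TGm.$$
From $\partial_\tau D=-mm^T$ we get $\partial_\tau G=sGmm^TG$ and $\partial_\tau(GDv)=F\,Gm$. Therefore
\begin{equation}\label{ode}
\partial_\tau u=F\psi,\qquad\partial_\tau\psi=(\chi-\tfrac12)\psi,\qquad\partial_\tau F=(\chi-\tfrac12)F,\qquad\partial_\tau\chi=\chi^2-\chi.
\end{equation}

For fixed $\tau$ choose $a_1,a_2\in\R^2$, orthonormal with respect to $D$, such that $Sa_i=\lambda_iDa_i$. Since $D\preccurlyeq\id$, we have $\lambda_i\ge1/(2+\mu^2)$. The vectors $b_i:=\lambda_i^{-1/2}S^{1/2}a_i$ are orthonormal, and
$$D^{-1}=\sum_ia_ia_i^T,\qquad S^{-1}=\sum_i\lambda_i^{-1}a_ia_i^T,\qquad G=\sum_i\gamma_{\lambda_i}a_ia_i^T.$$
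With $c_i:=a_i^TDv$ and $d_i:=a_i^Tm$ this gives
\begin{equation}\label{modes}
u=\sum_ic_i\varphi_{\lambda_i}b_i,\quad\psi=\sum_id_i\varphi_{\lambda_i}b_i,\quad F=\sum_ic_id_i(s\gamma_{\lambda_i}-1),\quad\chi=\sum_id_i^2s\gamma_{\lambda_i}.
\end{equation}
The coefficients satisfy
\begin{gather*}
\sum_ic_i^2=v^TDv\le2,\qquad\sum_i\lambda_ic_i^2=v^TSv\le2,\qquad\sum_i\lambda_i^{-1}c_i^2=|Dv|^2+(1-e^{-\tau})^2\le3,\\
\sum_id_i^2=m^TD^{-1}m=1,\qquad\sum_i\lambda_i^{-1}d_i^2=m^TS^{-1}m\le2\mu^2e^{-\tau}.
\end{gather*}
Together with \eqref{phi}, these relations give the pointwise bounds on $u$ and $\psi$ in (iii) and (iv). They also give $\|\psi\|=\|\varphi_1\|$, $|\chi|\le K$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{F}
|F|\le K\min\{1,\mu e^{-\tau/2}\}.
\end{equation}
By \eqref{ode}, each derivative $\partial_\tau^\ell u$ with $\ell\ge1$ is $F\psi$ times a fixed polynomial in $\chi$, and each derivative of $\psi$ is $\psi$ times such a polynomial. This proves the smoothness in $\cF_2$ and completes the proof of (iii) and (iv).

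From \eqref{modes}, \eqref{phi} and $\bar s=-s$ we obtain
$$s\psi^*u=\sum_ic_id_i\big(s\gamma_{\lambda_i}-\overline{s\gamma_{\lambda_i}}\big)=F-\overline F.$$
Hence $P_0(s\psi^*u)=F$ by \eqref{PW}, and (ii) follows from \eqref{ode}.

At $\tau=0$ we have $D=\id$ and $Sv=v$, so $u_0=\varphi_1v$. At $\tau=\infty$ the vector $\tilde v:=(1,\mu/2)^T$ satisfies $2S\tilde v=D\tilde v=Dv=(1,0)^T$, so $GDv=\gamma_{1/2}\tilde v$. Thus $u_\tau$ converges pointwise to $\varphi_{1/2}v'$, where $v':=\sqrt2S^{1/2}\tilde v$ and $|v'|^2=1=|v|^2/(1+\mu^{-2})$. Integrating $\|\partial_\tau u\|\le K\mu e^{-\tau/2}$, which follows from \eqref{ode} and \eqref{F}, we obtain (i).
\end{proof}

\subsection{Construction of the metrics}

We run the deformation of Lemma \ref{gadget} at lower and lower frequencies, in a frame which travels with the wave.

\begin{theorem}\label{counter}
Consider the data \eqref{data}, and let $p>1$ and $\eps>0$. There exist metrics $M^k$ with
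$$(1+\eps)\id\succcurlyeq M^k\succcurlyeq M^{k+1}\succcurlyeq\id,\qquad\|M^k-\id\|=O\big((\log k)^p/\sqrt k\big),$$
and a starting point $(x^0,0,y^0)$ with the following property. The iterates of Algorithm \ref{alg} with $c=1$, $M_1^k=M^k$ and $M_2^k=\id$ converge weakly to $0$, but neither $(x^k)_{k\ge0}$ nor $(y^k)_{k\ge0}$ converges in norm.
\end{theorem}

\begin{proof}
Such metrics satisfy \eqref{H}, (I), (II) and (III), so the weak convergence follows from the theorem of \cite{bbc} recalled in the introduction.

\emph{The parameters.} Choose $\eta\in(0,\frac12]$ so small that
\begin{equation}\label{eta}
p':=\frac{1+13\eta}2+\frac{1+2\eta}{2-\eta}<p,
\end{equation}
and set
$$\nu_j:=2^{-j/\beta},\qquad\mu_j:=j^{1/2+\eta},\qquad T_j:=6\log j,\qquad n_j:=\lceil\nu_j^{-2}j^{-1-13\eta}\rceil,\qquad\kappa_j:=\frac{T_j}{n_j}.$$
Fix $j_0\ge2$ such that $j^{12}\nu_j\le\pi$ for all $j\ge j_0$. Put $t_{j_0}:=0$ and $t_{j+1}:=t_j+n_j$, and call $[t_j,t_{j+1}]$ the $j$-th stage. We write $\tO(\nu_j^\ell)$ for a quantity whose norm is at most $Kj^K\nu_j^\ell$, uniformly on the $j$-th stage. In particular, $n_j=\tO(\nu_j^{-2})$ and $\kappa_j=\tO(\nu_j^2)$, and terms of size $\tO(\nu_j)$ are $O(j^{-2})$.

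\emph{The profiles.} Start with a unit vector $v_{j_0}$. For $j\ge j_0$, Lemma \ref{gadget} with $\mu=\mu_j$ and $v=v_j$ provides $u^j_\tau$, $\psi^j_\tau$ and $v_{j+1}:=v'$. Since $\sum_j\mu_j^{-2}<\infty$,
\begin{equation}\label{mass}
\lim_{j\to\infty}|v_j|>0.
\end{equation}
Let $\Pi_j$ be the characteristic function of $\{j^{-12}\le|\omega|\le j^{12}\}$. Let $(\cD_ju)(\omega):=\nu_j^{-1/2}u(\omega/\nu_j)$; this dilation is unitary and commutes with $P_0$. On the $j$-th stage define
$$U_j(t):=\cD_j(\Pi_ju^j_\tau),\qquad\Psi_j(t):=\cD_j(\Pi_j\psi^j_\tau),\qquad\text{where }\tau=\kappa_j(t-t_j)\in[0,T_j].$$
These functions are supported in $[-\pi,\pi]$. On their support, $s=\tO(\nu_j)$ and $s^{-1}=\tO(\nu_j^{-1})$.

Since $\beta\ge3/2$, Lemma \ref{gadget}(iii) gives $\|(1-\Pi_j)u^j_\tau\|+\|(1-\Pi_j)|\omega|^{1/2}u^j_\tau\|\le Kj^{-3}$. Using $\mu_j\le j$ and \eqref{scale}, we deduce from parts (i) and (iii) of the lemma that
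\begin{gather}
\|U_j(t_j)-\varphi_{2^{-j}}v_j\|+\|U_j(t_{j+1})-\varphi_{2^{-j-1}}v_{j+1}\|\le Kj^{-2},\label{match}\\
\|sU_j\|^2\le K\nu_j^2j^{12\eta},\qquad\partial_t^\ell U_j=\tO(\nu_j^{2\ell})\quad(0\le\ell\le4).\label{size}
\end{gather}
Parts (ii) and (iv) give
\begin{equation}\label{defect}
\begin{aligned}
\|\dot U_j-\kappa_j\Psi_jP_0(s\Psi_j^*U_j)\|&=\kappa_j\big\|\Pi_j\psi^j_\tau P_0\big((1-\Pi_j)s(\psi^j_\tau)^*u^j_\tau\big)\big\|\\
&\le K\kappa_j\mu_j^{1/\beta}\big\|(1-\Pi_j)|\omega|^{1/2}u^j_\tau\big\|\le K\kappa_jj^{-2}.
\end{aligned}
\end{equation}

\emph{The metrics.} For an increasing function $r(t)$, to be specified below, define metrics $B_j(t)$ on $\cH$ by
$$B_j(t)x:=2\kappa_j\Psi_j(t)\,P_{r(t)}\big(\Psi_j(t)^*x\big).$$
By Lemma \ref{gadget}(iv), $|\Psi_j|^2\le K\mu_j^{2/\beta}/\nu_j$ and $|\dot\Psi_j|\le K\kappa_j|\Psi_j|$. Together with the monotonicity in \eqref{Pr}, this shows that, for $t\le t'$ in the $j$-th stage,
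\begin{equation}\label{B}
B_j(t)\preccurlyeq\delta_j\id,\qquad B_j(t')\preccurlyeq B_j(t)+\delta_j\frac{t'-t}{n_j}\id,\qquad\text{where }\delta_j:=\frac{K_1T_j^2\mu_j^{2/\beta}}{n_j\nu_j}
\end{equation}
and the constant $K_1$ does not depend on $r$. Note that $\delta_j=\tO(\nu_j)$ and $\delta_{j+1}/\delta_j\to2^{-1/\beta}$. Set
$$\sigma_j(t):=\delta_j\frac{t_{j+1}-t}{n_j}+2\sum_{i>j}\delta_i,\qquad\mathsf M_j(t):=(1+\sigma_j(t))\id+B_j(t).$$
We take for $r$ the continuous function with $r(0)=0$ and $\dot r=(1+\sigma_j)^{-1/2}$ on the $j$-th stage.

By \eqref{B}, $\mathsf M_j$ is nonincreasing on its stage, and
$$\mathsf M_j(t_{j+1})\succcurlyeq\Big(1+2\sum_{i>j}\delta_i\Big)\id\succcurlyeq\mathsf M_{j+1}(t_{j+1}).$$
Hence the metrics $M^k:=\mathsf M_j(k)$, for $t_j\le k<t_{j+1}$, satisfy $M^k\succcurlyeq M^{k+1}\succcurlyeq\id$. For such $k$, the inequality $\sqrt{n_j}\,\nu_j\ge j^{-(1+13\eta)/2}$ gives
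$$\|M^k-\id\|\le2\sum_{i\ge j}\delta_i\le K\delta_j\le Kj^{p'}(\log j)^2/\sqrt{n_j}.$$
Since $n_{j+1}/n_j\to4^{1/\beta}$, we have $k\le Kn_j$ and $j\le K\log k$ for large $k$. By \eqref{eta}, $\|M^k-\id\|=O((\log k)^p/\sqrt k)$.

\emph{A travelling wave.} On the $j$-th stage let $q_j(t):=s^{-1}e^{-sr(t)}U_j(t)\in\cH$. Then
\begin{equation}\label{der}
\dot q_j=e^{-sr}(-\dot rU_j+s^{-1}\dot U_j),\qquad\ddot q_j=e^{-sr}(\dot r^2sU_j-2\dot r\dot U_j-\ddot rU_j+s^{-1}\ddot U_j).
\end{equation}
We have $\dot r=1+\tO(\nu_j)$ and $\partial_t^\ell r=\tO(\nu_j^{3(\ell-1)})$ for $2\le\ell\le4$. With \eqref{size}, this yields $\partial_t^\ell q_j=\tO(\nu_j^{\ell-1})$ for $0\le\ell\le4$. Recall that $\sigma_j$ and $B_j$ are $\tO(\nu_j)$. Using $(1+\sigma_j)\dot r^2=1$, the identity in \eqref{Pr}, and $A^*A=2-2\cos\omega=-s^2+O(\omega^4)$, respectively, we find
\begin{align*}
(1+\sigma_j)\ddot q_j&=e^{-sr}(sU_j-2\dot U_j)+\tO(\nu_j^3),\\
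B_j\ddot q_j&=2\kappa_je^{-sr}\Psi_jP_0(s\Psi_j^*U_j)+\tO(\nu_j^3),\\
A^*Aq_j&=-e^{-sr}sU_j+\tO(\nu_j^3).
\end{align*}
Adding these relations and applying \eqref{defect}, we arrive at
\begin{equation}\label{res}
\|\mathsf M_j\ddot q_j+A^*Aq_j\|\le K\kappa_jj^{-2}+\tO(\nu_j^3).
\end{equation}

\emph{Passing to the iteration.} For $t_j<k\le t_{j+1}$ define
$$\tilde x^k:=q_j(k)-q_j(k-1),\qquad\tilde y^k:=Aq_j(k).$$
We check the hypothesis of Lemma \ref{shadow}. First let $t_j<k<t_{j+1}$. Then $\zeta^k=0$. Taylor's formula and $\partial_t^4q_j=\tO(\nu_j^3)$ give $\tilde x^{k+1}-\tilde x^k=\ddot q_j(k)+\tO(\nu_j^3)$, so $\|\xi^k\|$ obeys the bound in \eqref{res}. Moreover, $\|\Delta^k\|\le\sup_t\|s\dot q_j(t)\|\le K\nu_jj^{6\eta}$ by \eqref{der} and \eqref{size}. Therefore
$$\sum_{t_j<k<t_{j+1}}\big(\|\xi^k\|+\|\Delta^k\|^2\big)\le KT_jj^{-2}+\tO(\nu_j)+Kj^{-1-\eta},$$
which is summable in $j$.

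Now let $k=t_{j+1}$. By \eqref{der} and $(e^s-1)/s=1+O(|\omega|)$, the vectors $-\tilde x^k$ and $\tilde y^k$ both equal $e^{-sr(k)}U_j(k)+\tO(\nu_j)$. In the same way, $-\tilde x^{k+1}$ and $\tilde y^{k+1}$ both equal $e^{-sr(k)}U_{j+1}(k)+\tO(\nu_j)$. By \eqref{match}, all four vectors are of the form
\begin{equation}\label{ends}
e^{-sr(k)}\varphi_{2^{-j-1}}v_{j+1}+O(j^{-2}).
\end{equation}
Since $A^*\tilde y^k$ and $A\tilde x^{k+1}$ are $\tO(\nu_j)$, the vectors $\xi^k$, $\zeta^k$ and $\Delta^k$ are $O(j^{-2})$. So Lemma \ref{shadow} applies.

By \eqref{ends} and \eqref{mass}, both $\|\tilde x^{t_j}\|$ and $\|\tilde y^{t_j}\|$ tend to $a:=\|\varphi_1\|\lim_j|v_j|>0$. Choose $k_0$ so large that $M^{k_0}\preccurlyeq(1+\eps)\id$ and that the solution of \eqref{wave} in Lemma \ref{shadow} stays within distance $a/2$ of $(\tilde x^k,\tilde y^k)$. Then $\limsup_k\|x^k\|\ge a/2$ and $\limsup_k\|y^k\|\ge a/2$. Relabelling $k_0$ as $0$ completes the proof.
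\end{proof}

\begin{remark}
In this example the ergodic sequences converge in norm to $0$, by Theorem \ref{ergodic}. By Theorem \ref{strong}, the iterates would also converge in norm if the metric were frozen at any iteration. The failure is therefore caused only by the variation of the metrics.
\end{remark}

\begin{remark}
The same failure occurs when the proximal terms vanish in the limit, so that the limiting scheme is the classical ADMM algorithm. In \eqref{data}, replace $A$ by $\hat Ax:=(x,Ax)$ and $g$ by the indicator function of $\cH\times\{0\}$. Take $c=1$, $M_1^k=M^k-\id$ and $M_2^k=0$. Then $\hat A^*\hat A\succcurlyeq\id$, conditions \eqref{H} and (III) hold, and $\|M_1^k\|=O((\log k)^p/\sqrt k)$. If $(x^k,y^k)$ is the sequence of Theorem \ref{counter}, then substitution into the optimality conditions shows that $(x^k,(x^k,0),(0,y^k))$ is generated by Algorithm \ref{alg} for the new data. This sequence converges weakly but not in norm.
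\end{remark}

\end{document}
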